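# Dimension-Free Classification with Adaptive kNN: Exact Conditions and Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine when adaptive kNN classification escapes the curse of dimensionality. We consider continuously differentiable distributions with a regular Bayes boundary, and rules that read the neighbors in order and stop while the lead of either label is still $o(N)$. Such a rule can attain excess risk $\mathcal O(1/N)$ on compact sets if and only if all small balls centered on the boundary have average label zero. This condition forces the boundary to be quasi-analytic, and it can hold on every analytic boundary. We also find the exact exponents for smooth distributions. In the typical case, no label-symmetric stopping rule followed by a majority vote beats $N^{-4/(d+4)}$. For $d\ge3$, a different data-driven choice of $k$ attains $N^{-6/(d+4)}$, and no choice of $k=o(N)$ does better, even with full knowledge of the distribution.

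## 1 Introduction

The k Nearest Neighbor (kNN) classifier predicts the majority label among the $k$ training samples closest to a test point in $\mathbb R^d$. With $N$ samples, it is consistent when $k\to\infty$ and $k/N\to0$ (Stone 1977), but its rate deteriorates with $d$ (Chaudhuri and Dasgupta 2014). For smooth distributions, the excess risk is typically of order $N^{-4/(d+4)}$. The same rate appears for the best fixed $k$ (Hall, Park, and Samworth 2008), for the best nonnegative weights (Samworth 2012), and for a local $k$ based on the feature density (Cannings, Berrett, and Samworth 2020).

The rules of (Balsubramani et al. 2019) and (Zhao and Lai 2021) instead let the labels select $k$: they add neighbors until the vote is significant. Zhao and Lai showed that their rule attains $\mathcal O(N^{-1}\ln^2N)$ in every dimension if the Bayes boundary is a hyperplane, the distribution is mirror symmetric near it, and the density is bounded below. They also observed fast rates that their bounds do not explain. This raises two questions. For which distributions does the curse of dimensionality disappear? When it remains, how much can be gained by choosing $k$ well?

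In this paper, we answer both questions for regular boundaries.

Firstly, the rate $1/N$ is attainable exactly when the distribution is *balanced*, meaning that small balls centered on the boundary have average label zero. A linear boundary is neither necessary nor sufficient. Every analytic boundary carries a balanced distribution. Conversely, although we assume only one derivative, the rate $1/N$ forces the boundary to be quasi-analytic.

Secondly, every smooth distribution has an order $j\in\{1,2,\dots,\infty\}$ that determines its rates. For finite $j$, the rule of Zhao and Lai has exponent $4j/(4j+d)$, and no label-symmetric stopping rule with a majority vote has a larger one. The best possible choice of $k$ has exponent $6j/(4j+d)$. We attain it from data when $j<d/2$.

Our analysis uses several earlier ideas. The leading bias term on the boundary, and its cancellation by signed weights, appear in (Samworth 2012). Sets on which the spherical means of a compactly supported function vanish for *all* radii are algebraic, and in the plane they consist of lines and points (Agranovsky and Quinto 1996). Our condition involves only small radii and admits many more surfaces. Related local conditions for indicator functions are studied in (Magnanini, Prajapat, and Sakaguchi 2006).

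Section 2 gives the setting and two selection rules, and Section 3 a general lower bound. Section 4 treats smooth distributions, and Section 5 characterizes the rate $1/N$. Examples and conclusions follow in Sections 6 and 7. Proofs are in the appendix.

## 2 The Proposed Methods

Let $d\ge2$, let $X\in\mathbb R^d$ have density $f$, and let $Y\in\{-1,1\}$. Put
$$\eta(x)=\mathbb E[Y|X=x],\qquad \psi=f\eta,\qquad \Psi(x,r)=\int_{B(x,r)}\psi,$$
where $B(x,r)$ is the Euclidean ball. The following assumption holds throughout.

**Assumption 1** *On an open set $U$, the functions $f$ and $\eta$ are $C^1$, with $f>0$ and $|\eta|<1$. The Bayes boundary $S=\{x\in U:\eta(x)=0\}$ is nonempty, and $\nabla\eta\ne0$ on $S$.*

As in (Samworth 2012), we measure the excess risk on compact sets $K\subset U$:
$$\mathcal E_N(K)=\int_K|\psi(x)|\,\mathrm P\big(\hat Y(x)\ne\operatorname{sign}\eta(x)\big)\,dx. \tag{1}$$
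Nothing more is assumed outside $U$. Lower bounds on (1) also bound the total excess risk.

For a test point $x$, let $R_1<\dots<R_N$ be the distances to the $N$ i.i.d. training samples, and let $Y^{(i)}$ be the corresponding labels. The lead after $k$ votes is $T_k=\sum_{i\le k}Y^{(i)}$.

A *sequential rule* reads the pairs $(R_i,Y^{(i)})$ in order. After each pair, it decides whether to stop and what to predict, using the pairs read so far and independent randomness. It is not told $x$, but it may be designed for the given distribution. We require only that, for some sequence $a_N=o(N)$, it stops at the latest when $|T_k|>a_N$ or $k=N$. This covers kNN with any $k=o(N)$ and any weights, including negative ones.

A *sequential voting rule* is a sequential rule with two more properties. It predicts either the sign of the lead at the stopping time or a fair coin, using the coin in case of a tie. Moreover, reversing all labels preserves its stopping time and reverses its prediction, in joint law.

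The rule of (Zhao and Lai 2021), called the ZL rule below, is a sequential voting rule. It returns $\operatorname{sign}T_k$ at the first $k\le k_{max}$ with $|T_k|>\sqrt k\ln N$, and a coin if there is none. We take $k_{max}=N$.

Our first method removes its logarithmic loss on balanced distributions. It uses a scale-dependent threshold of the kind familiar from multiscale testing (Dümbgen and Spokoiny 2001).

> **Algorithm 1** Sequential selection of $k$
>
> 1. For $k=1,\dots,N$: if $|T_k|>\tau_k:=\sqrt{8k\ln(eN/k)}$, return $\operatorname{sign}T_k$.
> 2. Return a fair coin.

Our second method looks at farther neighbors before it selects $k$. Let $m=d^2$ and $r_0=N^{-1/(4m+d)}$. Let $w_1,\dots,w_m$ solve the Vandermonde system $\sum_lw_l=1$ and $\sum_lw_ll^{2i}=0$ for $1\le i<m$. Define
$$\hat\psi(x)=\sum_{l=1}^m\frac{w_l}{N\operatorname{vol}B(0,lr_0)}\sum_{i:R_i\le lr_0}Y^{(i)}. \tag{2}$$

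> **Algorithm 2** Selection of $k$ by looking ahead
>
> 1. Set $k=\lceil\sqrt N\rceil$. If $|T_k|>k/\ln N$, return $\operatorname{sign}T_k$.
> 2. Take the smallest $k\le N/\ln N$ with $T_k\hat\psi(x)>0$, or $k=1$ if there is none.
> 3. Return $\operatorname{sign}T_k$.

Neither algorithm uses knowledge of the distribution.

## 3 General Bound

A sequential rule must stop by the first radius at which the expected lead is large. The labels inside that radius then limit how precisely it can locate the boundary.

**Theorem 1** *Every $z_0\in S$ has a neighborhood $S_0$ in $S$, a compact set $Q\subset U$, and constants $\rho,c>0$ with the following property. For every sequential rule and every $N$,*
$$\mathcal E_N(Q)\ge\frac cN\int_{S_0}r_N(z)^{-d}\,d\sigma(z), \tag{3}$$
*in which $\sigma$ is surface measure and, with $\inf\emptyset=\infty$,*
$$r_N(z)=\inf\big\{r\in(0,\rho]:\ N|\Psi(z,r)|\ge a_N+11\sqrt N\big\}.$$

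The power of the radius in (3) is $d$, while $S$ has dimension $d-1$. Hence a patch of diameter $r$ on which $r_N\lesssim r$ already costs $1/(Nr)$. This is the source of the rigidity in Section 5.

## 4 Convergence Rates for Smooth Distributions

In this section, $\psi$ is $C^\infty$ in a neighborhood of $S$. With $\Delta$ denoting the Laplacian, define the *order* of the distribution as
$$j=\inf\{i\ge1:\ \Delta^i\psi\text{ does not vanish identically on }S\}. \tag{4}$$
The typical case is $j=1$. When $j<\infty$, let $K_0\subset U$ be any compact neighborhood of a point of $S$ at which $\Delta^j\psi\ne0$.

### Convergence Rate of Sequential Voting Rules

**Theorem 2** *(1) If $j<\infty$, then for every compact $K\subset U$ the ZL rule satisfies*
$$\mathcal E_N(K)=\mathcal O\Big((N^{-1}\ln^2N)^{\frac{4j}{4j+d}}\Big).$$
*If $j=\infty$, it satisfies $\mathcal E_N(K)=\mathcal O(N^{-1+\epsilon})$ for every $\epsilon>0$.*

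*(2) If $j<\infty$, there is $c>0$ such that every sequential voting rule has $\mathcal E_N(K_0)\ge cN^{-4j/(4j+d)}$ for all large $N$.*

Both bounds hold at a fixed distribution. Thus a sequential voting rule designed for one distribution of finite order gains at most a logarithmic factor over the ZL rule. The exponents form a discrete set. For example, none lies strictly between $4/(d+4)$ and $8/(d+8)$.

### Convergence Rate under the Best Choice of k

**Theorem 3** *Let $j<\infty$.*

*(1) There are $p,c>0$ such that, for all large $N$, every classifier that returns $\operatorname{sign}T_k$ for some $k\le pN$ satisfies*
$$\mathcal E_N(K_0)\ge cN^{-\frac{6j}{4j+d}}. \tag{5}$$
*Here $k$ may depend arbitrarily on $x$, on all the data, and on the distribution.*

*(2) A choice of $k=o(N)$ that knows $\operatorname{sign}\eta(x)$ attains $\mathcal E_N(K)=\mathcal O(N^{-6j/(4j+d)})$ for every compact $K\subset U$.*

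*(3) If $j<d/2$, Algorithm 2 attains the same bound.*

To see where the exponent comes from, put $n_0=N^{4j/(4j+d)}$. In a layer of width $n_0^{-1/2}$ on one side of $S$, the lead is nearly a fair random walk for $n_0$ steps, and then it drifts toward the wrong label. Misclassifying this layer costs $1/n_0$. The best choice of $k$ fails only if the walk never has the correct sign, which has probability of order $n_0^{-1/2}$.

The purpose of Algorithm 2 is to show that (5) is the exact limit of majority voting. If signed weights are acceptable, the sign of (2) can replace its second vote.

## 5 Fast Convergence Rate: Necessary and Sufficient Conditions

We now use only Assumption 1. Call the distribution *balanced* if every compact $S'\subset S$ admits $r>0$ such that
$$\mathbb E[Y\,|\,X\in B(z,s)]=0\qquad\text{for all }z\in S',\ 0<s\le r. \tag{6}$$

**Theorem 4** *The following are equivalent.*

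*(a) For every compact $K\subset U$, some sequential rule has $\liminf_N N\mathcal E_N(K)<\infty$.*

*(b) Algorithm 1 has $\mathcal E_N(K)=\mathcal O(1/N)$ for every compact $K\subset U$.*

*(c) The distribution is balanced.*

*In this case the ZL rule has $\mathcal E_N(K)=\mathcal O(N^{-1}\ln^2N)$.*

The difficult implication is from (a) to (c). Theorem 1 gives (6) only at almost every $z$, with a radius depending on $z$. We show that balance on a set of positive surface measure spreads along $S$, over a distance proportional to the radius. The same tools describe the possible boundaries.

**Theorem 5** *(1) If the distribution is balanced, then $S$ is locally the graph of a $C^\infty$ function $h$ with*
$$|\partial^\alpha h|\le\big(Cn\ln(n+1)\big)^n\qquad\text{for all }n=|\alpha|\ge1. \tag{7}$$

*(2) If the ZL rule has $\mathcal E_N(K)=\mathcal O(N^{-1+\epsilon})$ for every $\epsilon>0$ and every compact $K\subset U$, then $S$ is $C^\infty$.*

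*(3) Conversely, keep $f$, $S$ and the Bayes classifier fixed. If $S$ is real analytic, then $\eta$ can be chosen so that the distribution is balanced. If $S$ is $C^\infty$, then $\eta$ can be chosen so that the hypothesis of (2) holds.*

*(4) If $S$ lies in a hyperplane, then the distribution is balanced if and only if $f\eta$ is odd under reflection in that hyperplane near every point of $S$.*

**Remark 1** *By (2) and (3), the boundaries on which the ZL rule can reach exponent one are exactly the $C^\infty$ boundaries. By (4), on a linear boundary the symmetry assumed in (Zhao and Lai 2021) can be weakened to local oddness of $f\eta$, and no further if the rate $1/N$ is wanted.*

**Remark 2** *The class (7) is quasi-analytic by the Denjoy–Carleman theorem, so $h$ is determined by its Taylor series at one point. For example, a connected boundary with both a flat piece and a curved piece never admits the rate $1/N$ for a sequential rule. The same class arises in (Rudin 1962).*

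## 6 Examples

**Two Gaussian classes.** Let the classes be $\mathcal N(\pm\mathbf c,\Sigma)$ with $\mathbf c\neq0$ and priors $\pi_\pm$. Then $S$ is the hyperplane $2x^\top\Sigma^{-1}\mathbf c=\ln(\pi_-/\pi_+)$. On $S$ both weighted class densities equal $f/2$, so
$$\Delta\psi=\tfrac f2\big(|\Sigma^{-1}(x-\mathbf c)|^2-|\Sigma^{-1}(x+\mathbf c)|^2\big)=-2f\,x^\top\Sigma^{-2}\mathbf c.$$
This vanishes on $S$ exactly when $\pi_+=\pi_-$ and $\mathbf c$ is an eigenvector of $\Sigma$. In that case $\psi$ is odd across $S$, and the distribution is balanced. In every other case the order is one. Thus Remark 1 of (Zhao and Lai 2021), on location mixtures, needs a symmetry condition on the common density.

**Sinusoidal regression function.** Let $\eta(x)=\sin x_1$, as in the experiments of (Zhao and Lai 2021). Uniform features give a balanced distribution. Standard Gaussian features give $\Delta\psi=-2x_1f\cos x_1$ on $S$, so the order is one. The exponents near $0.8$ measured in the latter case for $d=2,3$ therefore cannot persist as $N\to\infty$.

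**Other boundaries and orders.** Let $f$ be constant near $S$. In $\mathbb R^3$, the function $\eta(x)=1-1/|x|$ is harmonic near the unit sphere, so it gives a balanced distribution with a spherical boundary. Near $x_1=0$, the function $\eta(x)=x_1+x_1^{2j}$ has order $j$, so every order occurs.

## 7 Conclusion

We have shown that sequential kNN rules attain the rate $1/N$ exactly on balanced distributions. For smooth distributions of finite order, we have found the optimal exponents both for sequential voting and for an arbitrary choice of $k=o(N)$. One geometric question remains open here. The boundaries of balanced distributions include all analytic hypersurfaces and satisfy (7), but we do not know whether the logarithm in (7) can be removed.

## Appendix

### A Preliminaries

Constants $c,C>0$ may change from line to line. They do not depend on $N$, $x$ or the rule. Let $\bar\psi(x,s)$ and $\bar f(x,s)$ be the averages over the sphere of radius $s$ about $x$. Fix a compact $K\subset U$. We use four standard facts.

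**(P1)** Given the distances, the labels $Y^{(i)}$ are independent with means $\xi_i=\bar\psi(x,R_i)/\bar f(x,R_i)$. Below, $\mathbb ET_k$ denotes the conditional mean. By Hoeffding's maximal inequality, for either sign,
$$\mathrm P\Big(\max_{k\le n}\pm(T_k-\mathbb ET_k)\ge t\Big)\le e^{-t^2/(2n)}.$$
We often combine this with $(a-b)_+^2\ge a^2/2-b^2$, valid for $a,b\ge0$.

**(P2)** By Chernoff bounds, for small $p>0$, $x\in K$ and $k\le pN$, we have $c(k/N)^{1/d}\le R_k\le C(k/N)^{1/d}$ except with probability $2e^{-ck}$.

**(P3)** Since $\nabla\psi\ne0$ on $S$, we have $\operatorname{vol}\{x\in K:|\psi|\le t\}\le Ct$. Hence
$$\int_K|\psi|\mathbf 1(|\psi|\le t)\le Ct^2,\qquad \int_K|\psi|e^{-n\psi^2}\le C/n.$$

**(P4)** For a walk $V$ with i.i.d. $\pm1$ steps, the ballot theorem (Feller 1968, Chapter III) gives
$$\mathrm P(V_1>0,\dots,V_n>0)=\mathbb E[(V_n)_+]/n.$$

**Lemma 1** *There are a compact $S'\subset S$ and $p>0$ such that, for $x\in K$ and $n\le pN$, except with probability $2e^{-cn}$,*
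$$\operatorname{sign}(\psi(x))\,\xi_i\ge c|\psi(x)|-C\beta_n\qquad(i\le n),$$
*where $\beta_n=\sup\{|\bar\psi(z,s)|:z\in S',\ s\le C(n/N)^{1/d}\}$.*

*Proof.* Let $S'$ be the intersection of $S$ with a compact neighborhood of $K$ in $U$, and let $\rho_1>0$ be small.

Suppose $t=\operatorname{dist}(x,S')\le\rho_1$, with nearest point $z$. Then $x=z\pm t\nu$, where $\nu=\nabla\psi(z)/|\nabla\psi(z)|$, and $c\le\partial_\nu\psi\le C$ on $B(z,2\rho_1)$. Hence, for $s\le\rho_1$,
$$\operatorname{sign}(\psi(x))\big(\bar\psi(x,s)-\bar\psi(z,s)\big)\ge ct\ge c|\psi(x)|.$$
If $t>\rho_1$, then $|\psi(x)|\ge c$. Uniform continuity gives $\operatorname{sign}(\psi(x))\bar\psi(x,s)\ge|\psi(x)|/2$ for all small $s$. In both cases, divide by $\bar f\in[c,C]$ and apply (P2). ∎

**Local coordinates.** Given $z_0\in S$, take orthonormal coordinates $x=(u,v)\in\mathbb R^{d-1}\times\mathbb R$ with $z_0=0$ and $\nabla\psi(0)=\kappa e_d$, $\kappa>0$. Let $\epsilon_d\le1/4$ be a constant depending only on $d$, fixed in Section E. Choose $\rho\le1$ so small that the closed ball $B(0,4\rho)$ lies in $U$ and has probability at most $1/2$, and $q=\psi/\kappa-v$ is $\epsilon_d$-Lipschitz on it.

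Extend $q$ to an $\epsilon_d$-Lipschitz function on $\mathbb R^d$ and set $\tilde\psi=v+q$. The zero set of $\tilde\psi$ is the graph of a $\frac13$-Lipschitz function $h$. Put
$$z(u)=(u,h(u)),\qquad S_0=\{z(u):|u|\le\rho\},\qquad Q=\{z+te_d:z\in S_0,\ |t|\le\rho\}.$$
Balls of radius $\rho$ centered in $Q$ lie in $B(0,4\rho)$. On $Q$, the value $\psi(z+te_d)$ has the sign of $t$ and modulus at least $3\kappa|t|/4$. Moreover $dx=du\,dt$ and $d\sigma\asymp du$.

### B Proof of Theorem 1

Fix $z\in S_0$ with $r=r_N(z)<\infty$. The infimum defining $r$ is attained. Put $t_*=c_1(Nr^d)^{-1/2}$ with $c_1$ small. Since $11N^{-1/2}\le|\Psi(z,r)|\le Cr^{d+1}$, we have $t_*\le r$. For $0<t\le t_*$, let $x_\pm=z\pm te_d$. Then
$$|\Psi(x_\pm,r)-\Psi(z,r)|\le Ctr^d\le N^{-1/2}.$$
So the sum of the labels in $B(x_\pm,r)$ has a mean of modulus at least $a_N+10\sqrt N$, and variance at most $N$. By Chebyshev's inequality, with probability at least $0.99$ the rule stops without reading beyond this ball.

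For a test point $x$, replace each sample by $(X_i-x,Y_i)$ if $X_i\in B(x,r)$, and by a blank symbol otherwise. Let $\tilde Y$ be the output of the rule if it stops inside the ball, and $1$ otherwise. Then $\tilde Y$ is the same randomized function of these censored samples at $x_+$ and at $x_-$.

The joint densities $(f+y\psi)/2$, $y=\pm1$, are Lipschitz and bounded below on $B(0,4\rho)$. The two probabilities of a blank are at least $1/2$ and differ by at most $Ctr^d$. Thus the two laws of one censored sample have squared Hellinger distance at most $Ct^2r^d$. The laws of $N$ such samples have total variation distance at most $\sqrt{CNt^2r^d}\le0.1$.

The Bayes labels at $x_+$ and $x_-$ differ, so the two error probabilities of the rule sum to at least $1-0.1-0.02$. Integrating over $0<t\le t_*$, the segment of $Q$ through $z$ contributes at least $ct_*^2=c/(Nr^d)$. Integrating over $u$ proves (3). ∎

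### C Proof of Theorem 2

Averaging Taylor's formula over a sphere gives Pizzetti's expansion. For every $l$, locally uniformly near $S$,
$$\bar\psi(x,s)=\psi(x)+\sum_{i=1}^l c_i\Delta^i\psi(x)s^{2i}+\mathcal O(s^{2l+2}),\qquad c_i>0. \tag{8}$$
Hence $\beta_n\le C(n/N)^{2j/d}$ whenever the order is at least $j$.

**Part (1).** Let $\ln^2N\le n\le pN$. Except with probability $2Ne^{-\ln^2N/2}$, we have $|T_k-\mathbb ET_k|\le\sqrt k\ln N$ for all $k$. If $\psi(x)\ge C(\beta_n+n^{-1/2}\ln N)$, then Lemma 1 gives $\xi_i\ge3n^{-1/2}\ln N$ for $i\le n$. On these events, the lead crosses the upper threshold by step $n$ without first crossing the lower one. Negative $\psi(x)$ is symmetric. By (P3),
$$\mathcal E_N(K)\le C\big(\beta_n^2+n^{-1}\ln^2N+e^{-cn}+Ne^{-\ln^2N/2}\big). \tag{9}$$
This bound uses only Assumption 1. Now take $n=\lceil N^{4j/(4j+d)}(\ln N)^{2d/(4j+d)}\rceil$. If the order is infinite, this argument applies with every finite $j$.

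**A difficult layer.** Reversing the labels if necessary, take $z_0\in S$ in the interior of $K_0$ with $\Delta^j\psi(z_0)>0$. By (8), we can choose $\rho$ so that $Q\subset K_0$ and $cs^{2j}\le\bar\psi(z,s)\le Cs^{2j}$ for $z\in S_0$, $s\le\rho$. Put
$$n_0=\lceil N^{4j/(4j+d)}\rceil,\qquad n_1=\lfloor pN\rfloor,$$
so that $(n_0/N)^{2j/d}\asymp n_0^{-1/2}$. For small $\epsilon>0$, consider the layer
$$H=\{z-te_d:\ z\in S_0,\ 0<t\le\epsilon n_0^{-1/2}\}.$$
Its Bayes label is $-1$, and $\int_H|\psi|\ge c\epsilon^2/n_0$.

Fix $x\in H$. With probability tending to one, uniformly in $x$, the bounds in (P2) hold for all $n_0/2\le k\le n_1$. For small $p$ they imply $R_{n_1}\le\rho$. Condition on such distances. Then
$$cR_i^{2j}-C\epsilon n_0^{-1/2}\le\xi_i\le CR_i^{2j}\qquad(i\le n_1). \tag{10}$$
For all sufficiently small $\epsilon$, it follows that
$$\mathbb ET_k\ge ck(k/N)^{2j/d}\ge ckn_0^{-1/2}\qquad(n_0\le k\le n_1).$$
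Let $n=Ln_0$, where $L$ is a large integer independent of $\epsilon$. Applying (P1) on the blocks $[2^ln,2^{l+1}n)$ gives
$$\mathrm P(T_k\le0\text{ for some }n\le k\le n_1)\le\sum_{l\ge0}e^{-c2^lL}\le\tfrac14. \tag{11}$$
Also $\mathrm P(T_{n_1}>a_N)\to1$, because $\mathbb ET_{n_1}\ge cN$.

**Part (2).** It suffices to bound the error probability on $H$ below by a constant. Let $A_\pm$ be the event that the rule stops by step $n$ and returns $\pm1$.

Suppose $\mathrm P(A_-)\le1/4$. With probability at least $1/2-o(1)$, the event $A_-$ fails, $T_k>0$ on $[n,n_1]$, and $T_{n_1}>a_N$. Then either $A_+$ occurs, or the rule stops with a positive lead and returns $1$ or a coin. So its error probability is at least $1/5$ for large $N$.

Suppose $\mathrm P(A_-)>1/4$. Let $\mathrm P_0$ keep the distances and make the labels fair coins. Label symmetry gives $\mathrm P_0(A_+)=\mathrm P_0(A_-)$. The likelihood ratio of the first $n$ labels is $\Lambda=\prod_{i\le n}(1+\xi_iY^{(i)})$. By (10), $|\xi_i|\le Cn^{-1/2}$ for $i\le n$, with $C$ depending on $L$. Hence
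$$\mathbb E_0\Lambda^2=\prod(1+\xi_i^2)\le C,\qquad \mathbb E_0\Lambda^{-1}=\prod(1-\xi_i^2)^{-1}\le C.$$
By Cauchy–Schwarz, $\mathrm P(A_-)^2\le C\,\mathrm P_0(A_-)$ and $\mathrm P_0(A_+)^2\le C\,\mathrm P(A_+)$. Therefore $\mathrm P(A_+)\ge c$. ∎

### D Proof of Theorem 3

**Part (1).** Keep the layer $H$ and the conditioning from Section C. Every choice of $k\le n_1$ is wrong if $T_k>0$ for all $k\le n_1$. Increasing events of independent variables are positively correlated (Harris 1960). So (11) gives
$$\mathrm P(T_k>0\text{ for all }k\le n_1)\ge\tfrac34\,\mathrm P(T_k>0\text{ for all }k\le n).$$
By (10), we can couple $T$ to lie above a walk $V$ with i.i.d. steps of mean $-\lambda$, where $\lambda=C\epsilon n_0^{-1/2}$. Comparing second and fourth moments gives $\mathbb E(V_n-\mathbb EV_n)_+\ge c\sqrt n$. Thus
$$\mathbb E(V_n)_+\ge c\sqrt n-\lambda n\ge\tfrac c2\sqrt n,$$
once $\epsilon$ is small in terms of $L$. By (P4), the error probability on $H$ is at least $cn_0^{-1/2}$. Hence $\mathcal E_N(K_0)\ge cn_0^{-3/2}$, which is (5).

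**Part (2).** Select a $k\le n_0$ with $\psi(x)T_k>0$ whenever one exists. Suppose $\psi(x)>0$. On the event in Lemma 1, the first $n_0$ means are at least $\lambda=c\psi(x)-Cn_0^{-1/2}$. Decreasing $c$, we have $|\lambda|\le1/2$ for large $N$. Let $V$ have i.i.d. steps of mean $-\lambda$. By coupling, conditioning on the first step, and (P4),
$$\mathrm P(T_k\le0\ \forall k\le n_0)\le\mathrm P(V_k\ge0\ \forall k\le n_0)=\frac{\mathbb E(V_{n_0+1})_+}{(n_0+1)\,\mathrm P(V_1=1)}.$$
Hoeffding's inequality gives $\mathrm P(V_{n_0+1}>s)\le C\exp(-cs^2/n_0-cn_0\psi(x)^2)$ for $s\ge0$. So the right side is at most $Cn_0^{-1/2}e^{-cn_0\psi(x)^2}$. Negative $\psi(x)$ is symmetric, and (P3) gives $\mathcal E_N(K)\le Cn_0^{-3/2}$.

**Part (3).** Choose $\delta_0>0$ so that $\psi$ is smooth near $K'=\{x\in K:|\psi|\le\delta_0\}$. We have $\beta_{\lceil\sqrt N\rceil}=o(1/\ln N)$. By Lemma 1 and (P1), step 1 returns a wrong label with probability at most $C\exp(-c\sqrt N/\ln^2N)$. For $x\in K\setminus K'$, the same bound holds for the probability of reaching step 2.

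For $x\in K'$, an error in step 3 requires that no $k\le n_0$ gives the correct sign, or that $\psi(x)\hat\psi(x)\le0$. Part (2) handles the first event. By (8) and the choice of the $w_l$, the bias of $\hat\psi$ is $\mathcal O(r_0^{2m})$. Moreover, $\hat\psi$ is an average of $N$ i.i.d. terms whose size and variance are $\mathcal O(r_0^{-d})$. Since $Nr_0^{d+4m}=1$, Bernstein's inequality gives
$$\mathrm P(\psi(x)\hat\psi(x)\le0)\le C\exp\big(-cNr_0^d\psi(x)^2\big).$$
By (P3), this contributes $C/(Nr_0^d)=CN^{-1+1/(4d+1)}$. This is of smaller order than (5), because $2j\le d-1$ implies
$$1-\frac{6j}{4j+d}=\frac{d-2j}{4j+d}\ge\frac1{3d-2}>\frac1{4d+1}.\qquad∎$$

### E Analytic Approximation of the Boundary

We smooth $\tilde\psi$ with a radial kernel that is holomorphic in a strip and has doubly exponential tails. Let $\phi(y)=c_d\exp(-\cosh|y|)$ have integral one, and put $\phi_\delta(y)=\delta^{-d}\phi(y/\delta)$. Then
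$$\int_{|y|\ge L}(1+|y|)\phi(y)\,dy\le C\exp(-e^L/4). \tag{12}$$

Since $\cosh$ is even, $\phi$ extends to an entire function on $\mathbb C^d$. Let $y,b\in\mathbb R^d$ with $|b|\le1$, and let $w^2=\sum_l(y_l+ib_l)^2$. Then $\operatorname{Re}w^2=|y|^2-|b|^2$ and $|w|^2\le|y|^2+|b|^2$. It follows that $|\operatorname{Im}w|\le1$ and $|\operatorname{Re}w|\ge|y|-1$. Hence
$$\operatorname{Re}\cosh w=\cosh(\operatorname{Re}w)\cos(\operatorname{Im}w)\ge ce^{|y|}.$$
Therefore $A=\sup_{|b|\le1}\int|\phi(y+ib)|\,dy$ is finite. We fix $\epsilon_d=1/(4A)$.

Let $\mu_s$ be the uniform law on $B(0,s)$, with $\mu_0$ the point mass at zero. For $0\le s\le\rho$ and $0<\delta\le\rho$, define
$$F_{s,\delta}=\tilde\psi*\mu_s*\phi_\delta,\qquad \mathcal T_\delta=\{u\in\mathbb C^{d-1}:|\operatorname{Im}u|<\delta/2\}.$$

**Lemma 2** *The real zero set of $F_{s,\delta}$ is the graph of a function $h_{s,\delta}$. This function extends holomorphically to $\mathcal T_\delta$, where $|h_{s,\delta}(u)-h(\operatorname{Re}u)|\le C(s+\delta)$. For real $u$,*
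$$\tfrac34|h_{s,\delta}(u)-h(u)|\le|F_{s,\delta}(z(u))|\le\tfrac54|h_{s,\delta}(u)-h(u)|. \tag{13}$$

*Proof.* We have $F_{s,\delta}=v+G$ with $G=q*\mu_s*\phi_\delta$. The function $G$ is holomorphic on $\{|\operatorname{Im}x|<\delta\}$. Its gradient is $\nabla(q*\mu_s)*\phi_\delta$, so it is Lipschitz there with constant $\epsilon_dA=1/4$. It is real at real points, so $|\operatorname{Im}G(x)|\le|\operatorname{Im}x|/4$.

For $u\in\mathcal T_\delta$, the map $v\mapsto-G(u,v)$ is therefore a contraction of the strip $|\operatorname{Im}v|\le\delta/2$ into itself. Its fixed point $h_{s,\delta}(u)$ is a locally uniform limit of holomorphic iterates. It is real for real $u$ and $\frac13$-Lipschitz in $u$.

At real points $\partial_vF_{s,\delta}\in[\frac34,\frac54]$, which gives (13). The remaining bound follows from (13), the Lipschitz property, and $|F_{s,\delta}-\tilde\psi|\le C(s+\delta)$ on $\mathbb R^d$. ∎

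We need two facts about a function $D$ that is holomorphic on $\mathcal T_\delta$, real at real points, and bounded by $M$. Let $B\subset\mathbb R^{d-1}$ be a ball with center $u$ and radius $\delta$.

The first is propagation of smallness from measurable sets (Vessella 1999; Apraiz et al. 2014). There are $C$ and $\theta\in(0,1)$, depending only on $d$, such that
$$E\subset B,\quad|E|\ge2^{-d}|B|\quad\Longrightarrow\quad\sup_B|D|\le CM^{1-\theta}\Big(\sup_E|D|\Big)^\theta. \tag{14}$$
The cited theorem assumes $|\partial^\alpha D|\le M|\alpha|!\,(C/\delta)^{|\alpha|}$ on the doubled ball, which follows here from Cauchy's estimates.

The second is
$$|\partial^\alpha D(u)|\le\alpha!\,(8\sqrt d/\delta)^{|\alpha|}\Big(M\sup_B|D|\Big)^{1/2}. \tag{15}$$
To prove it, take real vectors $a$ and $b\ne0$ of length at most $\delta/8$. Apply the two-constants theorem to $\zeta\mapsto D(u+a+\zeta b/|b|)$ on the upper half-disc of radius $\delta/2$. At $i|b|$, the diameter has harmonic measure at least $1-\frac4\pi\arctan\frac14>\frac12$. Hence $|D(u+a+ib)|\le(M\sup_B|D|)^{1/2}$, and Cauchy's estimates give (15).

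For $|u|\le\rho$, define the radius of balance
$$\varrho(u)=\sup\{r\in[0,\rho]:\Psi(z(u),s)=0\text{ for all }s\le r\}.$$
The sets $\{\varrho\ge r\}$ are closed.

Suppose $\varrho(u)\ge r$ and $s\le r/2$. The kernel $\mu_s*\phi_\delta$ is radial, so its part in $B(0,r)$ contributes zero to $F_{s,\delta}(z(u))$. Outside this ball, write $y=y_1+y_2$ with $y_1\sim\mu_s$ and $y_2\sim\phi_\delta$. Then $|y_2|\ge r/2$ and $|\tilde\psi(z(u)-y)|\le4|y_2|$. By (12) and (13),
$$|h_{s,\delta}(u)-h(u)|\le C\exp\big(-e^{r/(2\delta)}/4\big). \tag{16}$$

**Lemma 3** *There is $c_0\in(0,1/4]$, depending only on $d$, with the following property. If $0<r\le\rho$, $|u_0|\le\rho/2$, and $u_0$ is a Lebesgue density point of $\{\varrho\ge r\}$, then $\varrho(u)\ge r/2$ whenever $|u-u_0|\le c_0r$.*

*Proof.* Fix such a $u$ and $0<s\le r/2$. Put $D_\delta=h_{s,\delta}-h_{0,\delta}$, which is bounded by $C$ on $\mathcal T_\delta$. For small $\delta$, the set $\{\varrho\ge r\}$ fills at least half of $B(u_0,\delta)$. On this set, (16) gives $|D_\delta|\le C\exp(-e^{r/(2\delta)}/4)$.

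Join $u_0$ to $u$ by $n\le2c_0r/\delta+1$ steps of length at most $\delta/2$. Balls of radius $\delta$ about consecutive points share at least a fraction $2^{-d}$ of their volume. Apply (14) to each of the $n+1$ balls in turn. The accumulated constant is at most $C^{1/(1-\theta)}$, so
$$|D_\delta(u)|\le C\exp\big(-\theta^{n+1}e^{r/(2\delta)}/4\big).$$
If $c_0\le1/(8\ln(1/\theta))$, then $\theta^{n+1}\ge\theta^2e^{-r/(4\delta)}$, and $D_\delta(u)\to0$ as $\delta\to0$.

Since $h_{0,\delta}(u)\to h(u)$, (13) now gives $F_{s,\delta}(z(u))\to0$. This limit also equals $(\tilde\psi*\mu_s)(z(u))$, a positive multiple of $\Psi(z(u),s)$. ∎

### F Proof of Theorem 4

Clearly (b) implies (a).

**(a) implies (c).** Take local coordinates at any $z_0\in S$, and the rule that (a) provides for $Q$. If $\varrho(u)<\rho$, there are radii $r$ arbitrarily close to $\varrho(u)$ with $\Psi(z(u),r)\ne0$. Since $a_N=o(N)$, we get $\limsup_Nr_N(z(u))\le\varrho(u)$. Theorem 1 and Fatou's lemma yield
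$$I:=\int_{|u|\le\rho}\varrho(u)^{-d}\,du<\infty.$$

Suppose $|u|\le\rho/4$ and $\varrho(u)\le\epsilon$, where $0<\epsilon\le\rho/4$. Almost every $u_0\in B(u,\epsilon)$ is a density point of $\{\varrho\ge r\}$ for every positive rational $r<\varrho(u_0)$. If such a point had $\varrho(u_0)>\epsilon/c_0$, Lemma 3 would give $\varrho(u)>\epsilon/(2c_0)>\epsilon$, a contradiction.

Hence $\varrho\le\epsilon/c_0$ almost everywhere on $B(u,\epsilon)$, and $I\ge c\epsilon^{d-1}\epsilon^{-d}=c/\epsilon$. So $\varrho$ is bounded away from zero on $|u|\le\rho/4$. Finitely many such neighborhoods cover any compact subset of $S$, which proves (c).

**(c) implies (b).** For small $p$ and $n=\lfloor pN\rfloor$, we have $\beta_n=0$. Suppose $\psi(x)>0$. On the event in Lemma 1, $\mathbb ET_k\ge\lambda k$ for $k\le n$, where $\lambda=c\psi(x)$. An error requires that $T_n\le\tau_n$, or that $T_k<-\tau_k$ for some $k\le n$.

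Since $\tau_n^2\le Cn$, the first event has probability at most $Ce^{-n\lambda^2/4}$. The thresholds $\tau_k$ increase with $k$. By (P1), the second event occurs in the block $2^l\le k<2^{l+1}$ with probability at most
$$\exp\Big(-\frac{(\tau_{2^l}+\lambda2^l)^2}{2^{l+2}}\Big)\le\Big(\frac{2^l}{eN}\Big)^2e^{-2^l\lambda^2/4}.$$
Negative $\psi(x)$ is symmetric. By (P3),
$$\mathcal E_N(K)\le Ce^{-cN}+\frac Cn+C\sum_{2^l\le n}\frac{2^l}{N^2}=\mathcal O(1/N).$$
The claim about the ZL rule follows from (9) with the same $n$. ∎

### G Proof of Theorem 5

**Part (1).** In local coordinates, $\varrho\ge r$ on $|u|\le\rho$ for some $r\in(0,\rho]$. For $l\ge3$, put $\delta_l=r/(2\ln l)$ and $D_l=h_{0,\delta_{l+1}}-h_{0,\delta_l}$. Then $h=h_{0,\delta_3}+\sum_{l\ge3}D_l$.

By (16), $|D_l|\le Ce^{-l/4}$ on $|u|\le\rho$. By Lemma 2, $|D_l|\le C$ on $\mathcal T_{\delta_{l+1}}$. For $|u|\le\rho/2$ and $n=|\alpha|\ge1$, (15) gives
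$$|\partial^\alpha D_l(u)|\le n!\,\big(C\ln(l+1)\big)^ne^{-l/8}.$$
Since $\ln(l+1)\le\ln(16n)+(l+1)/(16n)$, we have $\ln^n(l+1)\le\ln^n(16n)\,e^{(l+1)/16}$. Summing over $l$, and applying Cauchy's estimates to $h_{0,\delta_3}$, proves (7).

**Part (2).** Put $D_\delta=h_{0,2\delta}-h_{0,\delta}$, which is bounded by $C$ on $\mathcal T_\delta$. We claim that
$$\sup_{|u|\le\rho/2}|D_\delta(u)|=\mathcal O(\delta^a)\qquad\text{for every }a>0. \tag{17}$$
Otherwise, for some $a$ and arbitrarily small $\delta$, there is $u_0$ with $|u_0|\le\rho/2$ and $|D_\delta(u_0)|>\delta^a$. Put $b=a/\theta+1$. By (14), $|D_\delta|>\delta^b$ on at least half of $B(u_0,\delta)$.

At each such $u$, (13) gives $|F_{0,\delta'}(z(u))|\ge\frac38\delta^b$ for $\delta'=\delta$ or $\delta'=2\delta$. Let $r_\delta=2\delta\ln(1/\delta)$. By (12), the part of $\phi_{\delta'}$ outside radius $r_\delta$ contributes at most $Ce^{-1/(4\delta)}$. The kernel decreases with the radius, so integration by parts bounds the inner contribution by $C\delta^{-d}\sup_{s\le r_\delta}|\Psi(z(u),s)|$. Therefore
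$$\sup_{s\le r_\delta}|\Psi(z(u),s)|\ge c\delta^{b+d}.$$

Take $N=\lceil\delta^{-3(b+d)}\rceil$. For the ZL rule $a_N=\sqrt N\ln N$, so $r_N(z(u))\le r_\delta$ at all these $u$ when $\delta$ is small. Theorem 1 gives
$$N\mathcal E_N(Q)\ge c\delta^{d-1}r_\delta^{-d}\ge\frac c{\delta\ln^d(1/\delta)}\ge N^{1/(6(b+d))}.$$
This contradicts the hypothesis and proves (17).

By (15), every derivative of $D_\delta$ is $\mathcal O(\delta)$ on $|u|\le\rho/4$. Hence the series $h=h_{0,\rho}-\sum_{l\ge1}D_{2^{-l}\rho}$ converges there with all its derivatives.

**Part (3).** Let $\nu=\nabla\eta/|\nabla\eta|$ on $S$. If $S$ is analytic, the Cauchy–Kovalevskaya theorem gives a function $W$ near $S$ with $\Delta W=0$, and with $W=0$ and $\partial_\nu W=1$ on $S$. The local solutions glue by uniqueness.

If $S$ is only $C^\infty$, the same equations recursively determine all Taylor coefficients of $W$ in the normal coordinate. Borel's lemma then gives a smooth $W$ with these boundary values, for which $\Delta W$ vanishes to infinite order on $S$.

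On a small neighborhood of $S$, the function $W$ has the sign of $\eta$ and $|W|<f$. Take a smooth $\chi:U\to[0,1]$ that is supported in this neighborhood and equals one near $S$. Replace $\eta$ by $\chi W/f+(1-\chi)\eta$. This preserves Assumption 1, $S$ and the Bayes classifier, and now $\psi=W$ near $S$.

In the analytic case, the mean value property gives (6). In the smooth case the order is infinite, and Theorem 2(1) applies.

**Part (4).** Local oddness clearly implies (6). For the converse, we follow the classical moment argument for spherical means (Courant and Hilbert 1962, Chapter VI). Let the hyperplane be $v=0$, with $0\in S$.

Suppose a continuous function $w$ has integral zero over $B((u,0),s)$ for all $|u|<r$ and $s<r$. Differentiating in $s$ and in $u_l$ shows that $w(y)$ and $(y_l-u_l)w(y)$ have integral zero over the corresponding spheres, for each $l<d$. Integrating in $s$, we see that $y_lw(y)$ has the same property as $w$.

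Start from $w=\psi$ and iterate. On each sphere $|y|=s<r$, the function $\psi$ is orthogonal to every polynomial in $y_1,\dots,y_{d-1}$. These polynomials are dense among the continuous functions on the sphere that are even in $y_d$. So the even part of $\psi$ vanishes on $B(0,r)$. ∎

## References

Agranovsky, M. L.; and Quinto, E. T. 1996. Injectivity sets for the Radon transform over circles and complete systems of radial functions. *Journal of Functional Analysis* 139(2): 383–414.

Apraiz, J.; Escauriaza, L.; Wang, G.; and Zhang, C. 2014. Observability inequalities and measurable sets. *Journal of the European Mathematical Society* 16(11): 2433–2475.

Balsubramani, A.; Dasgupta, S.; Freund, Y.; and Moran, S. 2019. An adaptive nearest neighbor rule for classification. In *Advances in Neural Information Processing Systems*.

Cannings, T. I.; Berrett, T. B.; and Samworth, R. J. 2020. Local nearest neighbour classification with applications to semi-supervised learning. *The Annals of Statistics* 48(3): 1789–1814.

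Chaudhuri, K.; and Dasgupta, S. 2014. Rates of convergence for nearest neighbor classification. In *Advances in Neural Information Processing Systems*, 3437–3445.

Courant, R.; and Hilbert, D. 1962. *Methods of Mathematical Physics*, volume II. Interscience.

Dümbgen, L.; and Spokoiny, V. G. 2001. Multiscale testing of qualitative hypotheses. *The Annals of Statistics* 29(1): 124–152.

Feller, W. 1968. *An Introduction to Probability Theory and Its Applications*, volume I, third edition. Wiley.

Hall, P.; Park, B. U.; and Samworth, R. J. 2008. Choice of neighbor order in nearest-neighbor classification. *The Annals of Statistics* 36(5): 2135–2152.

Harris, T. E. 1960. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56: 13–20.

Magnanini, R.; Prajapat, J.; and Sakaguchi, S. 2006. Stationary isothermic surfaces and uniformly dense domains. *Transactions of the American Mathematical Society* 358(11): 4821–4841.

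Rudin, W. 1962. Division in algebras of infinitely differentiable functions. *Journal of Mathematics and Mechanics* 11: 797–809.

Samworth, R. J. 2012. Optimal weighted nearest neighbour classifiers. *The Annals of Statistics* 40(5): 2733–2763.

Stone, C. J. 1977. Consistent nonparametric regression. *The Annals of Statistics* 5(4): 595–620.

Vessella, S. 1999. A continuous dependence result in the analytic continuation problem. *Forum Mathematicum* 11(6): 695–703.

Zhao, P.; and Lai, L. 2021. Efficient classification with adaptive KNN. In *Proceedings of the AAAI Conference on Artificial Intelligence*.
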